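# On the Best Multistep Order of Primal-Dual Interior Point Algorithms for Large Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tapia and Dennis showed that suitable centering parameters and steplengths make the feasible primal-dual Newton method quadratically convergent. We ask whether parameters planned over $K$ iterations, with full knowledge of the problem, can do better. Two lower bounds are proved. The first holds for almost every solvable linear program with $m$ equations and $n$ variables, provided $\min(m,n-m)>K(4K+1)$. From the central point with parameter $\mu\to0$, the least duality gap attainable in $K$ iterations is of exact order $\mu^{2^K}$. Under a similar dimension condition, the best exponent is $(r+1)^K$ for methods that solve $r$ Newton systems per iteration, with semialgebraic right-hand sides, and combine all past directions freely. Here the iterates must be strictly feasible, with gap at most the initial one. The second bound is nonasymptotic and holds for $K\le n/16$ on suitable problems over a box. On these problems the best parameter sequence needs $\Theta(\min(n,\log\log(1/\epsilon)))$ iterations to go from a fixed central point to a gap $\epsilon\le1/n$.

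**Keywords:** Linear programming, Primal-dual interior point algorithms, Newton's method, Optimal order of convergence, Lower bounds.

**Abbreviated Title:** Best multistep order of primal-dual algorithms

## 1 Introduction

We study the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$, together with its dual

$$
\text{maximize } b^T\lambda \quad\text{subject to}\quad A^T\lambda+y=c,\quad y\ge0. \tag{1.2}
$$

The multiplier $\lambda$ is determined by $y$ and will be suppressed. A feasible pair $(x,y)$ has duality gap $x^Ty$, and is strictly feasible when $x,y>0$. We write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e$ for the vector of ones, and $[x]_i$ for the $i$-th entry of $x$. If strictly feasible pairs exist, then for every $w>0$ and $\mu>0$ exactly one of them satisfies

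$$
XYe=\mu w, \tag{1.3}
$$

see Megiddo [15]. For $w=e$ these pairs form the central path.

The primal-dual method of Kojima, Mizuno and Yoshise [12] takes damped Newton steps toward the central path. Zhang, Tapia and Dennis [28] determined how its two parameters, the amount of centering and the steplength, govern its local speed. They obtained Q-quadratic convergence at a nondegenerate solution. They also found that superlinear convergence is possible in a second way, without phasing out the centering. Later work obtained quadratic convergence without nondegeneracy for a predictor-corrector method [27]. Higher orders were reached by solving several systems with each Newton matrix [21, 25]; with $r$ solves, the order is $r+1$.

These results are upper bounds on the gap. The second mechanism found in [28] shows that unusual parameters can be useful, so it is reasonable to ask whether order two is the limit of the framework. The question is easy for one step but not for several. An early step may be spent on placing the iterate well for a later one. Moreover, the framework does not restrict how the parameters are computed, and they may depend on the solution itself.

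The lower bounds known to us fall into two groups, and neither answers the question. The first group concerns the global phase of interior point methods; see Todd and Ye [22] and Allamigeon et al. [2, 4]. The strongest of these bounds count the line segments needed to traverse a neighborhood of the central path. Near a nondegenerate solution one segment suffices. The second group concerns general iterations. It includes the maximal order theory of Woźniakowski [24], and the oracle bounds of Nemirovsky and Yudin [20] and of Arjevani, Shamir and Shiff [5]. There the method is ignorant of the problem, and an adversary picks a bad member of an infinite-dimensional class of functions. In our setting the equations are bilinear, and the problem is fixed before the parameters are chosen.

We prove that the known orders cannot be improved over $K$ iterations, as long as $K$ is small compared with the dimension.

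* Theorem 3.1 shows that the best $K$-step order is $2^K$, or $(r+1)^K$ with $r$ solves per iteration, on *almost every* problem. It assumes a start of the form (1.3) with $w$ fixed and $\mu\to0$, and a method from the class defined in Section 2. With $O(K)$ free parameters and fixed $r$, it allows $K$ up to a constant times $\sqrt{\min(m,n-m)}$.
* Theorem 4.1 treats one solve per iteration on a random problem over a box, from a central start. It has explicit constants and allows $K$ up to $n/16$. On the same problem $n/2+1$ iterations reach any accuracy, so this range is right up to a constant factor.

To our knowledge these are the first matching lower bounds for the local speed of primal-dual methods over arbitrary parameter sequences. They do not apply to finite termination or layered least squares techniques [3, 23, 26], which solve other linear systems.

Several ideas in the proofs come from elsewhere. Changing a problem without changing what a method has seen is the resisting oracle idea [20]. Playing algebraically independent data against free parameters goes back to Motzkin and Belaga; see [8, Chapter 5]. Derivations are a standard means of using such independence, as in Ax [6], and Puiseux series were applied to central paths in [2]. Section 4 bounds an order by a degree, in the spirit of Kung [13]. It also uses the connection between Newton's method and rational approximation of the sign function (see [19]), and a counting method from [9, 11].

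Section 2 defines the algorithms and recalls the upper bound. Sections 3 and 4 contain the two lower bounds, and Section 5 discusses their scope.

## 2 Two Algorithmic Frameworks

At a strictly feasible pair $(x,y)$, the Newton system with right-hand side $h\in\mathbf R^n$ is

$$
A\Delta x=0,\qquad \Delta y\in\operatorname{range}(A^T),\qquad Y\Delta x+X\Delta y=h. \tag{2.1}
$$

It has a unique solution.

**Algorithm 1** *Let $(x_0,y_0)$ be strictly feasible. For $k=0,\dots,K-1$, choose real numbers $\nu_k,\alpha_k,\beta_k$, solve (2.1) at $(x_k,y_k)$ with $h=\nu_ke-X_kY_ke$, and set*

$$
x_{k+1}=x_k+\alpha_k\Delta x,\qquad y_{k+1}=y_k+\beta_k\Delta y .
$$

We call a run *admissible* if all its iterates are strictly feasible and satisfy $x_k^Ty_k\le x_0^Ty_0$. The framework of [28] consists of the strictly feasible runs with

$$
\alpha_k=\beta_k>0,\qquad \nu_k=\sigma_k\,x_k^Ty_k/n,\qquad \sigma_k\in[0,1). \tag{2.2}
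$$

These runs are admissible, because each step multiplies the gap by $1-\alpha_k(1-\sigma_k)$.

Our second framework is much larger. A *rule* is a function, possibly partial, whose graph is semialgebraic, that is, a Boolean combination of finitely many sets defined by polynomial inequalities. Fix integers $r_0,\dots,r_{K-1}\ge1$ and $p\ge0$.

**Algorithm 2** *Let $(x_0,y_0)$ be strictly feasible, and choose any $\theta\in\mathbf R^p$. For $k=0,\dots,K-1$:*

1. *Solve (2.1) at $(x_k,y_k)$ for $r_k$ successive right-hand sides.*
2. *Let $x_{k+1}$ be $x_0$ plus a linear combination of all primal directions computed so far. Let $y_{k+1}$ be $y_0$ plus a linear combination of all dual directions computed so far.*

*Each right-hand side and each coefficient is given by a fixed rule. Its arguments are $x_0$, $y_0$, $\theta$ and the directions already computed.*

Admissibility is defined as before. The vector $\theta$ may be chosen with complete knowledge of the problem and of the future of the run. Algorithm 1 is the case $r_k=1$, $p=3K$. Rules can express ratio tests, rational powers and componentwise truncations. Hence Algorithm 2 also includes feasible versions of Mehrotra's method [17], Gondzio's multiple correctors [10] and power series methods [18]. A scalar chosen in some other way, say by minimizing a potential function, can be counted as an entry of $\theta$. We put

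$$
s=\sum_{k<K}r_k,\qquad \omega=\prod_{k<K}(r_k+1). \tag{2.3}
$$

Almost every solvable problem (1.1) has a primal and dual nondegenerate optimal basis. Partition $x=(x_B,u)$ and $y=(v,y_N)$ according to this basis. The equality constraints then read

$$
x_B=\bar b-Gu,\qquad y_N=\bar c+G^Tv, \tag{2.4}
$$

where $G\in\mathbf R^{m\times(n-m)}$, $\bar b>0$ and $\bar c>0$. The solution is $u=0$, $v=0$, and

$$
x^Ty=\bar c^Tu+\bar b^Tv. \tag{2.5}
$$

Small positive $u,v$ give strictly feasible pairs. For each basis, $(A,b,c)\mapsto(A_B,c_B,G,\bar b,\bar c)$ is a diffeomorphism onto an open set, and the iterates depend only on the last three items. It therefore suffices to prove "almost every" statements for the *data* $(G,\bar b,\bar c)$.

With $E_B=X_B^{-1}\operatorname{diag}(v)$ and $E_N=Y_N^{-1}\operatorname{diag}(u)$, system (2.1) becomes

$$
\Delta v-E_BG\,\Delta u=X_B^{-1}h_B,\qquad \Delta u+E_NG^T\Delta v=Y_N^{-1}h_N, \tag{2.6}
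$$

together with $\Delta x_B=-G\Delta u$ and $\Delta y_N=G^T\Delta v$.

The following upper bound is essentially known [21, 25, 28]. We prove the form that we need.

**Proposition 2.1** *There is an instance of Algorithm 2 with $p=1$ that has the following property. For all data and all $w>0$, some fixed $\theta$ gives, from the start (1.3) with $\mu$ small, an admissible run with $x_K^Ty_K=O(\mu^\omega)$. If all $r_k=1$, it is a run of Algorithm 1 satisfying (2.2).*

**Proof:** Let $z=(v,u)$ and $D=\operatorname{diag}(\bar b,\bar c)$. Then $F(z)=XYe$ equals $Dz$ plus a homogeneous quadratic, and (2.1) is $F'(z)\Delta z=h$. Let $\epsilon$ be the gap at $z_k$, so that $z_k=O(\epsilon)$ by (2.5). Put $r=r_k$, $\nu=\theta\epsilon^{r+1}$, $z^0=z_k$ and

$$
z^{i+1}=z^i+F'(z_k)^{-1}\big(\nu e-F(z^i)\big),\qquad z_{k+1}=z^r .
$$

Since $F'(z_k)=D+O(\epsilon)$, we have $z^{i+1}=\nu D^{-1}e+O(\epsilon\nu+\epsilon\|z^i\|)$. The constants do not depend on $\theta$ as long as $0\le\nu\le\epsilon$. Thus

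$$
z^r=\nu D^{-1}e+O(\epsilon\nu+\epsilon^{r+1}).
$$

For $\theta$ large and then $\epsilon$ small, this point is strictly feasible and has gap $O(\epsilon^{r+1})$. When $r=1$, the step has $\alpha_k=\beta_k=1$ and $\sigma_k=n\theta\epsilon<1$. $\square$

## 3 Optimal Order on Almost Every Problem

The main result of this section is that Proposition 2.1 is sharp.

**Theorem 3.1** *Fix the rules of Algorithm 2 and a vector $w>0$, and assume*

$$
\min(m,n-m)>s(s+p+1). \tag{3.1}
$$

*Then for almost all data $(G,\bar b,\bar c)$ there are $\gamma>0$ and $\bar\mu>0$ with the following property. For every $\mu\in(0,\bar\mu)$ and every $\theta\in\mathbf R^p$, if the run from the start (1.3) is admissible, then*

$$
x_K^Ty_K\ge\gamma\,\mu^{\omega}. \tag{3.2}
$$

The proof differentiates a run with respect to the data. We look for a variation of the data that fixes $\theta$ and everything computed before a given solve. The result of that solve still varies, and this keeps it from cancelling the error too accurately. We need some notation and three lemmas.

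Let $L_0\subset\mathbf R$ be the field generated by the entries of $w$ and the coefficients of the polynomials that describe the rules. It is countable. Hence, for almost all data, the entries of $G,\bar b,\bar c$ are algebraically independent over $L_0$. Fix such data.

We use three standard facts [7]. Images and fiberwise infima of semialgebraic objects are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\mu$ has a Puiseux expansion as $\mu\downarrow0$.

Suppose that $\theta(\mu)$ is semialgebraic and gives an admissible run for all small $\mu>0$. The expansions of the finitely many quantities in this run lie in the field of Laurent series $\mathbf F=\mathbf R((\mu^{1/M}))$, for some integer $M$. If a nonzero $f\in\mathbf F$ has lowest exponent $a$, put $|f|=2^{-a}$, and put $|0|=0$. Then

$$
|fg|=|f|\,|g|,\qquad |f+g|\le\max(|f|,|g|),
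$$

with equality in the second relation when $|f|\ne|g|$. Nonzero real constants have absolute value one. *Until Theorem 3.1 is proved, $|\cdot|$ has this meaning, $\|\cdot\|$ is the largest absolute value of an entry, and distances refer to this norm.* By (1.3), (2.4), (2.5) and admissibility, every iterate satisfies

$$
|[E_N]_{ii}|=|[u_k]_i|\le|\mu|<1,\qquad |[E_B]_{ii}|=|[v_k]_i|\le|\mu|. \tag{3.3}
$$

For $k=0$, all these absolute values equal $|\mu|$.

A *derivation* of $\mathbf F$ is an additive map $\partial$ with $\partial(fg)=f\,\partial g+g\,\partial f$. Linear combinations of derivations with coefficients in $\mathbf F$ are derivations. We record two properties.

**(D1)** *For each entry $d$ of the data there is a derivation $\partial_d$ that sends $d$ to $1$, vanishes on $L_0$, on $\mu$ and on the other entries, and satisfies $|\partial_df|\le|f|$ for all $f\in\mathbf F$.*

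Indeed, by algebraic independence the partial derivative with respect to $d$ is defined on the field generated by $L_0$ and the data. In characteristic zero a derivation extends to every larger field, so it extends to $\mathbf R$. (No continuity is needed.) Apply it to each coefficient of a series. This cannot create a lower exponent.

**(D2)** *A derivation that vanishes on $L_0$ and on the arguments of a rule in the run also vanishes on the value of that rule.*

Consider one component of the rule; we take the graphs of the components as the descriptions used to define $L_0$. At each point of the graph, some describing polynomial vanishes without vanishing identically in the last variable. Otherwise the graph would contain a vertical interval. Along our family of runs, one such polynomial serves for all small $\mu$. So the value $f\in\mathbf F$ is algebraic over the field generated by $L_0$ and the arguments. Its minimal polynomial $P$ gives $P'(f)\,\partial f=0$, and $P'(f)\ne0$.

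The first lemma is Gaussian elimination with complete pivoting. Here $e_i$ is the $i$-th coordinate vector.

**Lemma 3.1** *Let $S\subset\mathbf F^I$ be spanned by vectors with entries in a subfield $L$. There are a set $J\subset I$ of $\dim S$ indices and vectors $f_i\in L^I$, $i\in I\setminus J$, such that $\|f_i\|=1$, $f_i^TS=0$, and $f_i-e_i$ is supported on $J$. For every $z\in\mathbf F^I$, the distance from $z$ to $S$ is attained and equals $\max_i|f_i^Tz|$.*

**Proof:** Take a matrix over $L$ whose columns are a basis of $S$. Let $J$ index the rows of a maximal minor of largest absolute value. By Cramer's rule, each other row $i$ is a combination of the rows $l\in J$ with coefficients $c_{il}\in L$, $|c_{il}|\le1$. Put $f_i=e_i-\sum_lc_{il}e_l$. Every $z'\in S$ satisfies

$$
|f_i^Tz|=|f_i^T(z-z')|\le\|z-z'\|.
$$

If $z'\in S$ agrees with $z$ on $J$, then $[z-z']_i=f_i^Tz$ for $i\notin J$. $\square$

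Number the solves $j=1,\dots,s$, and let $(\Delta u_j,\Delta v_j)$ be their results. Put

$$
S_j=\operatorname{span}_{\mathbf F}(\Delta u_1,\dots,\Delta u_j),\qquad S_j'=\operatorname{span}_{\mathbf F}(\Delta v_1,\dots,\Delta v_j),
$$

$$
a_j=\operatorname{dist}(\Delta u_j,S_{j-1}),\qquad a_j'=\operatorname{dist}(\Delta v_j,S'_{j-1}).
$$

The next lemma is the central step. It says that a new dual direction forces an error into the primal direction.

**Lemma 3.2** *Let solve $j$ take place at $(x_k,y_k)$, and let $I$ be any set of $2j+p+1$ indices of $u$. There is a vector $f$, supported on $I$, such that $\|f\|=1$, $f^Tu_0=0$, $f^TS_{j-1}=0$ and*

$$
|f^T\Delta u_j|\ \ge\ a_j'\,\min_{i\in I}|[u_k]_i| . \tag{3.4}
$$

*The same holds with the primal and dual quantities interchanged.*

**Proof:** Restrict $u_0,\Delta u_1,\dots,\Delta u_{j-1}$ to $I$. Apply Lemma 3.1 to their span and to the field $L$ generated by their entries. We obtain a set $J$ of at most $j$ indices and vectors $f_i$, which we extend by zeros. If $a_j'=0$, any $f_i$ will do. Otherwise Lemma 3.1 also gives $q\in\mathbf F^m$ with

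$$
\|q\|=1,\qquad q^TS'_{j-1}=0,\qquad |q^T\Delta v_j|=a_j'.
$$

For $g\in\mathbf F^{n-m}$, let $\partial^g$ be the linear combination of the derivations in (D1) for which

$$
\partial^gG=qg^T,\qquad \partial^g\bar b=q\,(g^Tu_0),\qquad \partial^g\bar c=-g\,(q^Tv_0). \tag{3.5}
$$

It depends $\mathbf F$-linearly on $g$. Its coefficients have absolute value at most $\|g\|$, so

$$
|\partial^gf|\le\|g\|\,|f|\qquad(f\in\mathbf F). \tag{3.6}
$$

Let $C=I_{n-m}+G^TE_BGE_N$, evaluated at $(x_k,y_k)$. By (3.3), $\|Cz\|=\|z\|$ for all $z$. The set $I\setminus J$ has at least $j+p+1$ elements. Hence there is a vector $z$ supported on it, with $\|z\|=1$, such that $g=Cz$ satisfies the $j+p$ homogeneous linear equations

$$
g^T\Delta u_l=0\quad(1\le l\le j),\qquad \partial^g\theta=0. \tag{3.7}
$$

Write $\partial=\partial^g$.

We first show that $\partial$ annihilates the start. By (2.4) and (3.5),

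$$
\partial x_{0,B}=-G\,\partial u_0,\qquad \partial y_{0,N}=G^T\partial v_0.
$$

Differentiating (1.3) gives $Y_0\,\partial x_0+X_0\,\partial y_0=0$. Thus $(\partial u_0,\partial v_0)$ solves (2.6) with $h=0$. By (3.3) that system is nonsingular over $\mathbf F$, so $\partial x_0=\partial y_0=0$.

Now let $l\le j$, and suppose that $\partial$ annihilates the directions from the first $l-1$ solves. By (D2) and (3.7), it annihilates the right-hand side of solve $l$ and the iterate at which that solve takes place. Differentiating (2.6) at that iterate gives

$$
\begin{aligned}
\partial\Delta v_l-E_BG\,\partial\Delta u_l&=(g^T\Delta u_l)\,E_Bq=0,\\
\partial\Delta u_l+E_NG^T\partial\Delta v_l&=-(q^T\Delta v_l)\,E_Ng .
\end{aligned} \tag{3.8}
$$

For $l<j$ both right-hand sides vanish, so $\partial\Delta u_l=0$ and $\partial\Delta v_l=0$. The remaining components of the direction are annihilated too, since

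$$
\partial(G\Delta u_l)=q\,g^T\Delta u_l=0,\qquad \partial(G^T\Delta v_l)=g\,q^T\Delta v_l=0.
$$

By induction, (3.8) holds for $l=j$. Eliminate $\partial\Delta v_j$ and use $(I_{n-m}+E_NG^TE_BG)E_N=E_NC$. The result is

$$
\partial\Delta u_j=-(q^T\Delta v_j)\,E_Nz .
$$

Choose $i\in I\setminus J$ with $|[z]_i|=1$. We have $\partial f_i=0$, because $\partial$ vanishes on $L$. Since $z$ vanishes on $J$,

$$
\partial(f_i^T\Delta u_j)=-(q^T\Delta v_j)\,[E_N]_{ii}\,[z]_i .
$$

The right side has absolute value $a_j'\,|[u_k]_i|$. As $\|g\|=1$, inequality (3.6) gives (3.4) with $f=f_i$.

The last assertion follows from the symmetry $(u,v,G,\bar b,\bar c)\mapsto(v,u,-G^T,\bar c,\bar b)$ of (2.4). $\square$

A method can make some entries of an iterate very small, and it can favor the primal variables over the dual ones. The third lemma controls both effects. If solve $j$ takes place at $(x_k,y_k)$, put $j^-=r_0+\dots+r_{k-1}$. Then $j^-<j$, $u_k\in u_0+S_{j^-}$ and $v_k\in v_0+S'_{j^-}$. Let $\kappa_j=j(j+p+1)$.

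**Lemma 3.3** *Assume (3.1). There are numbers $\delta_j,\delta_j'\in(0,1)$, $0\le j\le s$, with $\delta_0=\delta_0'=|\mu|$ and*

$$
\delta_j\delta_j'=(\delta_{j-1}\delta'_{j-1})(\delta_{j^-}\delta'_{j^-}), \tag{3.9}
$$

*such that:*

1. *every vector in $u_0+S_j$ has at most $\kappa_j$ entries of absolute value less than $\delta_j$;*
2. *every vector in $v_0+S'_j$ has at most $\kappa_j$ entries of absolute value less than $\delta'_j$.*

**Proof:** The case $j=0$ was noted after (3.3). Let $j\ge1$, and let $I$ be any set of $\kappa_j+1$ indices of $u$. Such sets exist by (3.1). We have

$$
\kappa_j+1-\kappa_{j^-}\ \ge\ \kappa_j+1-\kappa_{j-1}=2j+p+1.
$$

By induction, $I$ therefore contains $2j+p+1$ indices with $|[u_k]_i|\ge\delta_{j^-}$. Lemma 3.2 gives $f$ of norm one, supported on $I$ and orthogonal to $u_0$ and $S_{j-1}$, with

$$
a_j\ \ge\ |f^T\Delta u_j|\ \ge\ \delta_{j^-}\,a_j'. \tag{3.10}
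$$

By symmetry, $a_j'\ge\delta'_{j^-}a_j$. So $a_j$ and $a_j'$ are both zero or both positive.

If both are zero, the spans do not change, and we take $\delta_j=\delta_{j-1}\delta_{j^-}$ and $\delta'_j=\delta'_{j-1}\delta'_{j^-}$. Otherwise take

$$
\delta_j=\delta_{j-1}\,\delta_{j^-}\,a_j'/a_j\le\delta_{j-1},\qquad \delta_j'=\delta'_{j-1}\,\delta'_{j^-}\,a_j/a_j'\le\delta'_{j-1}.
$$

In both cases (3.9) holds.

It remains to verify statement 1 in the second case; statement 2 is symmetric. Choose $z\in\Delta u_j+S_{j-1}$ with $\|z\|=a_j$. Any $u\in u_0+S_j$ has the form $u'+\lambda z$, with $u'\in u_0+S_{j-1}$ and $\lambda\in\mathbf F$.

* Suppose $|\lambda|a_j<\delta_{j-1}$. By induction some $i\in I$ has $|[u']_i|\ge\delta_{j-1}$. Then $|[u]_i|=|[u']_i|\ge\delta_j$.
* Suppose $|\lambda|a_j\ge\delta_{j-1}$. Then (3.10) gives $|f^Tu|=|\lambda|\,|f^T\Delta u_j|\ge\delta_j$. Again some $i\in I$ has $|[u]_i|\ge\delta_j$.

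Since $I$ was arbitrary, statement 1 follows. $\square$

**Proof of Theorem 3.1:** Suppose that the conclusion fails for our algebraically independent data. Let $\chi(\mu)$ be the infimum of $x_K^Ty_K/\mu^\omega$ over admissible runs. This function is semialgebraic, and it tends to zero along a sequence $\mu\downarrow0$. It is therefore defined for all small $\mu$ and tends to zero. Select a semialgebraic $\theta(\mu)$ whose run is admissible and has ratio at most $\chi(\mu)+\mu$. For this family of runs,

$$
|x_K^Ty_K|<|\mu|^\omega .
$$

On the other hand, by (3.9) the $r_k$ solves of iteration $k$ raise the product $\delta_j\delta_j'$ to the power $r_k+1$. Hence $\delta_s\delta_s'=|\mu|^{2\omega}$. Both $u_K$ and $v_K$ have more than $\kappa_s$ entries, so Lemma 3.3 gives $\|u_K\|\ge\delta_s$ and $\|v_K\|\ge\delta_s'$. The terms in (2.5) are positive, and their leading coefficients cannot cancel. Therefore

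$$
|x_K^Ty_K|=\max(\|u_K\|,\|v_K\|)\ge|\mu|^\omega,
$$

a contradiction. $\square$

Taking $s=K$ and $p=3K$, and using Proposition 2.1, we obtain the answer to the question of Section 1.

**Corollary 3.1** *Fix $w>0$, and let $\min(m,n-m)>K(4K+1)$. For almost every solvable problem (1.1), the infimum of $x_K^Ty_K$ over the admissible runs of Algorithm 1 from the start (1.3) is $\Theta(\mu^{2^K})$ as $\mu\to0$. The same is true of the infimum over the admissible runs satisfying (2.2).*

Likewise, under (3.1) no instance of Algorithm 2 with two solves per iteration has $K$-step order above $3^K$ on almost any problem. Since $r+1\le2^r$, no arrangement of $s$ solves gives order above $2^s$.

It is essential that $w$ is fixed while $\mu\to0$, since no bound holds uniformly over all starts. In the notation of Proposition 2.1, let $z=\epsilon D^{-1}e$ with $\epsilon$ small. The gap is $n\epsilon$, and $F'(z)z=2F(z)-\epsilon e$. So the choice $\sigma=1/2$ in (2.2) gives $\Delta z=-z/2$, which points exactly at the solution. Steplengths close to $2$ then give any desired rate. Here $F(z)=\epsilon e+O(\epsilon^2)$, so these runs illustrate the second mechanism in [28, Theorem 3.3]. Corollary 3.1 shows that, under its hypotheses, steering toward such points cannot raise the $K$-step order.

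## 4 Iteration Bounds on a Box

Theorem 3.1 is asymptotic in $\mu$, and it needs a dimension of order $K^2$. For Algorithm 1, both limitations can be removed on a special family of problems. Let $n=2m$, and in (2.4) take

$$
\bar b=\bar c=e,\qquad G=\operatorname{diag}(t_1,\dots,t_m),\qquad t_i\in[1,2]. \tag{4.1}
$$

The primal problem is to minimize $e^Tu$ over the box $0\le[u]_i\le1/t_i$. In this section, absolute values have their usual meaning.

**Theorem 4.1** *Let $t_1,\dots,t_m$ be independent and uniform on $[1,2]$. With probability at least $1-2^{-m}$, problem (4.1) has the following property. For every $\mu\in(0,1/8]$ and every $1\le K\le n/16$, each strictly feasible run of Algorithm 1 from the central point $X_0Y_0e=\mu e$ satisfies*

$$
x_K^Ty_K\ \ge\ \Big(2^{-27-16K^2/n}\,\mu\Big)^{2^{K+1}}. \tag{4.2}
$$

The problem splits into $m$ blocks, which share only the parameters of the algorithm. In the block with coefficient $t$ and variables $u,v$, put $\phi=1-2tu$ and $\psi=1+2tv$. Strict feasibility means $-1<\phi<1<\psi$. The two complementarity products have sum $(\psi-\phi)/(2t)$ and difference $(\phi\psi-1)/(2t)$. The Newton equations are therefore

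$$
\Delta\psi-\Delta\phi=4\nu t-(\psi-\phi),\qquad \phi\,\Delta\psi+\psi\,\Delta\phi=1-\phi\psi,
$$

and one step of Algorithm 1 is

$$
\phi_+=\phi+\alpha\,\frac{1-\phi^2-4\nu t\phi}{\phi+\psi},\qquad
\psi_+=\psi+\beta\,\frac{1-\psi^2+4\nu t\psi}{\phi+\psi}. \tag{4.3}
$$

The central point is $\phi_0=1/z$, $\psi_0=z$, where $z-1/z=4\mu t$. Explicitly,

$$
z=z(t)=2\mu t+\sqrt{1+4\mu^2t^2}\in(1,2),\qquad z'(t)\ge2\mu. \tag{4.4}
$$

Put $\lambda_k=\nu_k/\mu$. Define polynomials in $z$ by $(\Phi_0,\Psi_0,T_0,H_0)=(1,\,z^2,\,z^2-1,\,z)$ and

$$
\begin{aligned}
\Phi_{k+1}&=\Phi_k(\Phi_k+\Psi_k)+\alpha_k(H_k^2-\Phi_k^2-\lambda_kT_k\Phi_k), & T_{k+1}&=T_k(\Phi_k+\Psi_k),\\
\Psi_{k+1}&=\Psi_k(\Phi_k+\Psi_k)+\beta_k(H_k^2-\Psi_k^2+\lambda_kT_k\Psi_k), & H_{k+1}&=H_k(\Phi_k+\Psi_k).
\end{aligned} \tag{4.5}
$$

In a strictly feasible run $\phi_k+\psi_k>0$. So (4.3) shows by induction that, at $z=z(t)$,

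$$
H_k\ne0,\qquad (\phi_k,\psi_k,4\mu t)=(\Phi_k,\Psi_k,T_k)/H_k.
$$

Let $d=2^{K+1}$ and $Q=H_K-\Phi_K$. The degree of $Q$ in $z$ is at most $d$. By induction, $\Phi_k,\Psi_k,T_k$ are even and $H_k$ is odd. Consequently

$$
Q(-z)=-H_K(z)-\Phi_K(z). \tag{4.6}
$$

At $z=1$ we have $T_k=0$ and $\Phi_k=\Psi_k=H_k\neq0$ for every $k$. Hence $Q(-1)\ne0$, and $Q$ is a nonzero polynomial for all values of the parameters.

For $\rho\in(0,1)$, define

$$
Z=\big\{t\in[1,2]:\ |Q(z(t))|\le(\rho\mu)^d\,|Q(-z(t))|\big\}.
$$

With $K$ and $\rho$ fixed, this set depends on the $P=3K+1$ real parameters $\mu,\lambda_k,\alpha_k,\beta_k$. The proof of Theorem 4.1 rests on two lemmas: each set $Z$ is small, and there are not many such sets.

**Lemma 4.1** *Every set $Z$ has Lebesgue measure at most $10\rho$.*

**Proof:** Let $\zeta$ be a complex root of $Q$. Let $z(t_\zeta)$ be the point of the interval $z([1,2])$ nearest to $\zeta$. For $z=z(t)$, (4.4) gives

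$$
|z-\zeta|\ge2\mu|t-t_\zeta|,\qquad |z+\zeta|\le|z-\zeta|+4.
$$

Since $2\mu|t-t_\zeta|\le1$, it follows that

$$
|z-\zeta|\ \ge\ \tfrac25\,\mu\,|t-t_\zeta|\;|z+\zeta| .
$$

Multiply over the roots. If there are fewer than $d$, insert extra factors $\frac25\mu|t-1|\le1$. We obtain a monic real polynomial $f$ of degree $d$ with

$$
|Q(z)|\ \ge\ (2\mu/5)^d\,|f(t)|\,|Q(-z)|.
$$

Apart from finitely many points, $Z$ thus lies in the set where $|f(t)|\le(5\rho/2)^d$. By a theorem of Pólya (see [1]), the real set on which a monic polynomial of degree $d$ has modulus at most $a^d$ has measure at most $4a$. $\square$

**Lemma 4.2** *Fix $K$, $\rho$ and $R\ge P$ points of $[1,2]$. The sets $Z$ cut out at most $(1800\,dR/P)^P$ different subsets of these points.*

**Proof:** By (4.5), a bound $a$ on the total degree in $z$ and the parameters becomes $2a+2$ after one step. So $Q$ has total degree at most $2d$, and

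$$
W=Q(z)^2-(\rho\mu)^{2d}Q(-z)^2
$$

has total degree at most $6d$. A point $t$ lies in $Z$ exactly when $W\le0$ at $z=z(t)$.

For fixed $t$, substituting (4.4) gives $W=W_1+W_2\sqrt{1+4\mu^2t^2}$, where $W_1,W_2$ are polynomials in the $P$ parameters. The sign of $W$ is determined by the signs of

$$
W_1,\qquad W_2,\qquad W_1^2-(1+4\mu^2t^2)W_2^2,
$$

each of degree at most $12d$. Now $\ell$ polynomials of degree at most $a$ in $P$ real variables, with $\ell\ge P\ge2$, have at most $(50a\ell/P)^P$ sign patterns [14, Theorem 6.2.1]. Take $\ell=3R$ and $a=12d$. $\square$

**Proof of Theorem 4.1:** Fix $1\le K\le m/8$, so that $P\le4K\le m/2$. Put

$$
q=2^{-22-\lceil8K^2/m\rceil},\qquad \rho=q/10,\qquad R=m/q .
$$

Let $\mathcal E$ be the event that some set $Z$ contains all of $t_1,\dots,t_m$. Draw further independent uniform points $t_{m+1},\dots,t_R$. Let $\mathcal E'$ be the event that some $Z$ contains $t_1,\dots,t_m$ and contains at most $3m$ of the $R$ points. Both events are semialgebraic, hence measurable.

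By Lemma 4.1, a given $Z$ contains on average at most $qR=m$ of the new points. Markov's inequality gives $\Pr(\mathcal E')\ge\frac12\Pr(\mathcal E)$.

Next, condition on the unordered set of $R$ points. A given subset of at most $3m$ points contains the first $m$ with probability at most $(3m/R)^m=(3q)^m$. Lemma 4.2 therefore yields

$$
\Pr(\mathcal E)\ \le\ 2\Big(\frac{3600\cdot2^Km}{Pq}\Big)^P(3q)^m\ \le\ 2\cdot2^{4K^2}\,261^m\,q^{m/2}\ \le\ 2\cdot7^{-m}.
$$

Here we used $3600^P\le60^m$, $(m/P)^P\le1.45^m$ and $q^{m/2}\le2^{-11m-4K^2}$. Summing over $K$, we find that with probability at least $1-2^{-m}$ none of the events $\mathcal E$ occurs.

Suppose now that a strictly feasible run has $x_K^Ty_K\le(\rho\mu)^d/4$. By (2.5), in every block

$$
0<1-\phi_K\le(\rho\mu)^d\le1.
$$

So $\phi_K\ge0$, and hence $1-\phi_K\le(\rho\mu)^d(1+\phi_K)$. Multiplying by $|H_K|$ and using (4.6), we see that every $t_i$ lies in $Z$. Thus $\mathcal E$ occurs.

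Outside $\mathcal E$ we therefore have $x_K^Ty_K>(\rho\mu)^d/4\ge(\rho\mu/\sqrt2)^d$, since $d\ge4$. Finally, $\rho/\sqrt2\ge2^{-27-8K^2/m}$, which gives (4.2). $\square$

The following elementary runs show that little can be gained in Theorem 4.1. The second one imitates a path along the boundary, an idea familiar from Megiddo and Shub [16].

**Proposition 4.1** *Consider any problem (4.1) and a central start with $\mu\le1/8$. Among the strictly feasible runs satisfying (2.2):*

1. *there is one with $x_K^Ty_K=(n/2)(2\mu)^{2^K}$ for all $K$;*
2. *for every $\epsilon>0$, there is one that reaches a gap below $\epsilon$ in at most $n/2+1$ iterations.*

**Proof:** For the first statement take $\alpha_k=\beta_k=1$, $\mu_0=\mu$ and $\nu_k=\mu_{k+1}=2\mu_k^2$. Then $\psi_k-\phi_k=4\mu_kt$ in each block, so the gap is $n\mu_k$ and $\sigma_k=2\mu_k<1$. By (4.3),

$$
1-\phi_+=\frac{4\nu t\phi+(1-\phi)(\psi-1)}{\phi+\psi},\qquad
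\psi_+-1=\frac{4\nu t\psi-(1-\phi)(\psi-1)}{\phi+\psi}.
$$

Suppose $0<\phi_k<1<\psi_k$. Then $(1-\phi_k)(\psi_k-1)\le4\mu_k^2t^2\le4\nu_kt$, so both expressions are positive. Also $\phi_{k+1}>1-8\mu_{k+1}>0$. The run is strictly feasible by induction.

For the second statement, first take $\nu=0$ and $\alpha=\beta$ in (4.3):

$$
1-\phi_+=(1-\phi)\Big(1-\alpha\,\frac{1+\phi}{\phi+\psi}\Big),\qquad
\psi_+-1=(\psi-1)\Big(1-\alpha\,\frac{1+\psi}{\phi+\psi}\Big).
$$

Let $\alpha\in(0,1)$ be the least value of $(\phi+\psi)/(1+\psi)$ over the blocks with $\psi>1$. This step preserves $0<\phi<1\le\psi$ and makes $\psi=1$ in at least one more block. After at most $m$ steps, $\psi=1$ in every block. A step with $\alpha=1$ then reaches the solution. Let $K\le m+1$ be the number of steps.

Keep these steplengths, but use $\nu_k=\delta^{K-k}$ with $\delta>0$ small. In step $k$, the terms containing $\nu_k$ increase both $1-\phi$ and $\psi-1$ by at least a positive constant times $\nu_k$. The earlier perturbations contribute only $O(\delta\nu_k)$, because (4.3) is smooth where $\phi+\psi>0$. So the new run is strictly feasible for small $\delta$. Its centering parameters and its final gap tend to zero with $\delta$. $\square$

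**Corollary 4.1** *For every even $n\ge16$ there is a problem (4.1) with the following property. Let $0<\epsilon\le1/n$ and $\Lambda=\log_2\log_2(1/\epsilon)$. Let $K(\epsilon)$ be the least number of iterations in which a strictly feasible run of Algorithm 1 goes from the central point with $\mu=1/8$ to a gap at most $\epsilon$. Then $K(\epsilon)\ge1$ and*

$$
\min\Big(\frac n{16},\ \Lambda-\log_2(\Lambda+31)-1\Big)\ \le\ K(\epsilon)\ \le\ \min\Big(\frac n2+1,\ \lceil\Lambda\rceil\Big).
$$

*In particular, $K(\epsilon)=\Theta(\min(n,\Lambda))$.*

**Proof:** Take a problem with the property in Theorem 4.1. The initial gap $n/8$ exceeds $\epsilon$, so $K(\epsilon)\ge1$. The upper bound follows from Proposition 4.1, since $(n/2)\,4^{-2^{\Lambda}}=n\epsilon^2/2\le\epsilon$. If $K=K(\epsilon)\le n/16$, then (4.2) gives $2^{K+1}(30+K)\ge2^\Lambda$. Combining this with $K\le\Lambda+1$ gives the lower bound. $\square$

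This bound cannot be obtained by counting segments in a wide neighborhood. Consider the segment from the start to the solution, with points $(\tau u_0,\tau v_0)$, $0<\tau\le1$. The mean of the complementarity products is $\tau\mu$, and each product is at least $2\tau\mu/(1+z)\ge2\tau\mu/3$. So one segment reaches the solution within a wide neighborhood of the central path, and the straight line complexity in the sense of [3] is one. Yet more than $n/16$ Newton steps are needed when $\epsilon$ is small enough.

## 5 Concluding Remarks

Within the ranges of Theorems 3.1 and 4.1, the quadratic rate found in [28] is a limit imposed by the Newton directions themselves. In the setting of Theorem 3.1, long steps, separate primal and dual steplengths, reuse of old directions and perfect foresight in choosing the parameters all leave the best $K$-step order at $2^K$. With $r$ solves per iteration, the best order is $(r+1)^K$, which is already attained by repeating the Newton step with a frozen matrix.

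Our results concern a number of iterations that is limited by the dimension. They do not bound the asymptotic order of an infinite run on a fixed problem, and Proposition 4.1 shows that Theorem 4.1 needs a restriction of this kind. We have not determined whether the condition in Corollary 3.1 can be weakened from dimension of order $K^2$ to dimension of order $K$. We have also assumed throughout that the Newton matrix is formed at a feasible primal-dual iterate. Infeasible methods and other scalings are not covered.
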